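# A global algorithm for quadratic programming with many negative eigenvalues and a small Lagrangian index

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a quadratic function with $r$ negative eigenvalues over a bounded set defined by convex quadratic constraints, under the Slater condition. The complexity bound of Luo, Bai, Lim and Peng for this problem is of order $\epsilon^{-r/2}$ convex subproblems. We replace $r$ by the Lagrangian index $s\le r$. This is the largest number of negative eigenvalues of the Lagrangian Hessian at the multipliers of the subproblems, after the concave part of the objective is enlarged by a factor $1+\gamma$ with $0<\gamma\le1$. Our algorithm returns a certified $\epsilon$-optimal solution after at most $K(1+D/\sqrt\epsilon)^s$ exactly solved convex subproblems, or logarithmically many if $s=0$. Here $D$ bounds the radius of the feasible set in the concave directions, and $K$ depends only on $s$ and $\gamma$. The result extends to any number of non-convex constraints, if a violation of $\epsilon$ is allowed. When each quadratic form has all eigenvalues at least $-1$ and at most $\kappa$ of them below $a>0$, the count is of order $\epsilon^{-\lfloor\kappa+\kappa/a\rfloor/2}$ in every dimension, up to a logarithmic factor. In a deterministic oracle model, this exponent is optimal when $\kappa/a$ is not an integer, and the margin $\gamma$ cannot be dropped.

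**Keywords** Quadratic programming · Lagrangian Hessian · Branch-and-bound · Non-convex constraints · Computational complexity

**Mathematics Subject Classification** 90C20 · 90C26 · 90C60

## 1 Introduction

This paper concerns the quadratically constrained quadratic program (QCQP)

$$
f^*=\min\ f(x)=x^TQx+q^Tx\quad\text{s.t. } x\in\mathcal F, \tag{1}
$$

where

$$
\mathcal F=\{x\in\mathcal X:\ g_i(x)=x^TQ_ix+q_i^Tx-d_i\le0,\ i=1,\dots,m\}.
$$

The symmetric matrix $Q$ has $r\ge1$ negative eigenvalues, each $Q_i$ is positive semidefinite, and $\mathcal X\subseteq\mathbb R^n$ is closed and convex, for instance $\{x:Ax\le b,\ x\ge0\}$. We assume that $\mathcal F$ is bounded and that some $x\in\mathcal X$ has $g_i(x)<0$ for all $i$. A point $x\in\mathcal F$ is $\epsilon$-optimal if $f(x)\le f^*+\epsilon$. The spectral decomposition gives $Q=Q_+-C^TC$, with $Q_+\succeq0$ and $C\in\mathbb R^{r\times n}$ of rank $r$.

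Problem (1) is NP-hard already for $r=1$ [13]. For linear constraints and a relative error, Vavasis [16] gave an algorithm that solves $\mathcal O(\lceil n(n+1)/\sqrt\epsilon\rceil^r)$ convex problems. Luo, Bai, Lim and Peng [5, Theorem 3.3] bounded the number of convex relaxations used by their ADMBB algorithm for problem (1) by

$$
\prod_{i=1}^r\left\lceil\frac{\sqrt r\,(t_u^i-t_l^i)}{2\sqrt\epsilon}\right\rceil, \tag{2}
$$

where $[t_l,t_u]$ is the smallest box containing $C\mathcal F$. Luo et al. [6] carried this over to a model with one non-convex constraint, where $r$ becomes the rank of the sum of two concave parts. Del Pia [1] obtained an approximation scheme in the Turing model for linear constraints, with $r$ and the number of integer variables fixed. All these methods subdivide one fixed subspace that contains all the non-convexity, and its dimension sets the exponent. The conclusions of [5] ask for algorithms that handle many negative eigenvalues, and for algorithms that handle non-convex constraints.

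Our approach to both questions uses the curvature of the constraints, which (2) ignores. For $t\in\mathbb R^r$, consider the convex problem

$$
P(t):\qquad \mu(t)=\min_{x\in\mathcal F}\ f(x)+\|Cx-t\|^2. \tag{3}
$$

This is the step of the D.C. algorithm [4] and of the alternative direction method in [5]. Its multipliers $\lambda$ define the Lagrangian Hessian $H(\lambda)=Q+\sum_i\lambda_iQ_i$. We fix $\gamma\in(0,1]$ and branch only in the directions where $H(\lambda)-\gamma C^TC$ is negative. These directions change from node to node. Their largest number is the *Lagrangian index* $s$, and $s\le r$ always holds.

Let $\mathcal B$ be a known ball, with center $t^0$ and radius $D>0$, that contains $C\mathcal F$. Put

$$
N_0(\epsilon)=\log_2\Big(2+\frac D{\sqrt\epsilon}\Big),\qquad N_k(\epsilon)=\Big(1+\frac D{\sqrt\epsilon}\Big)^k\quad(k\ge1).
$$

Our main result, Theorem 3.2, is that an $\epsilon$-optimal solution can be found and certified with at most

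$$
K\,N_s(\epsilon),\qquad K=\exp\big(c_0(s+1)^2\gamma^{-2}\ln^2(2/\gamma)\big), \tag{4}
$$

subproblems (3), where $c_0$ is an absolute constant. The exponent $r/2$ in (2) thus drops to $s/2$. For given $s$, $\gamma$ and $D$, the count does not depend on $r$, $n$ or $m$. Example 4.1 gives a class with $r$ arbitrarily large and $s=1$. When $s=r$, as happens for $m=0$, we gain nothing. As in [5], we count exactly solved subproblems and work in real arithmetic.

We also treat programs with arbitrarily many non-convex constraints, whose concave directions may span the whole space. If every form has all eigenvalues at least $-1$, with at most $\kappa$ of them below $a>0$, then (4) applies with $s=\lfloor\kappa+\kappa/a\rfloor$. The price is a logarithmic factor and a constraint violation of $\epsilon$.

Several ingredients are borrowed. The case $s=0$ rests on the classical fact that a KKT point with a positive semidefinite Lagrangian Hessian is globally optimal; compare [8,17]. Eigenvector disjunctions that depend on the current relaxation appear in [15]. Bounding a search by packing numbers of near-optimal sets is the method of [3,9]. Cone conditions are a standard route to Lipschitz graphs [7, Chap. 15], and Naples [10] proved a qualitative Hilbert space version. The standard argument sorts the cones by direction, which would cost a factor exponential in $r$. Our main technical step, Theorem 3.1, avoids this factor by a mistake-counting argument modeled on [2,12].

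Section 2 defines the Lagrangian index and the branching procedure. Section 3 proves the packing estimate and analyzes the global algorithm. Section 4 treats non-convex constraints and gives the lower bounds, and Sect. 5 concludes.

## 2 A Lagrangian branching procedure and its properties

In this section we show that one subproblem places all nearby good solutions close to an affine subspace of dimension at most $s$. We write $B(t,\rho)$ for a closed ball and $\operatorname{ind}(M)$ for the number of negative eigenvalues of $M$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm.

A *KKT pair* of $P(t)$ is a pair $(\bar x,\lambda)\in\mathcal F\times\mathbb R^m_+$ such that $\lambda_ig_i(\bar x)=0$ for all $i$ and $\bar x$ minimizes

$$
\mathcal L(x)=f(x)+\|Cx-t\|^2+\sum_i\lambda_ig_i(x)
$$

over $\mathcal X$. Such a pair exists by compactness and the Slater condition [14, Sect. 28]. To solve $P(t)$ means to compute one. Note that

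$$
\mathcal L(\bar x)=\mu(t)=f(\bar x)+\|C\bar x-t\|^2\ge f^*.
$$

**Definition 2.1** Fix $\gamma\in(0,1]$. For $\Delta\in[0,\infty]$, let $s(\Delta)$ be the maximum of $\operatorname{ind}(H(\lambda)-\gamma C^TC)$ over all KKT pairs of the problems $P(t)$ with $t\in\mathcal B$ and $\mu(t)\le f^*+\Delta$. The *Lagrangian index* is $s=s(\infty)$.

The matrix $H(\lambda)-\gamma C^TC$ is positive semidefinite on $\ker C$, so $s(\Delta)\le s\le r$.

**Lemma 2.1** *Let $(\bar x,\lambda)$ be a KKT pair of $P(t)$, and let $k=\operatorname{ind}(H(\lambda)-\gamma C^TC)$. From $\lambda$ one can compute a $k$-dimensional subspace $W\subseteq\mathbb R^r$ such that*

$$
(1+\gamma)\operatorname{dist}(Cx,\ C\bar x+W)^2\le\|Cx-t\|^2+f(x)-f^*\qquad\forall x\in\mathcal F. \tag{5}
$$

*Proof* The quadratic part of $\mathcal L$ is $G=Q_++\sum_i\lambda_iQ_i\succeq0$. For $x\in\mathcal F$, first-order optimality of $\bar x$ on $\mathcal X$ gives

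$$
f(x)+\|Cx-t\|^2\ge\mathcal L(x)\ge f^*+(x-\bar x)^TG(x-\bar x).
$$

Define the generalized Schur complement $S\succeq0$ by $z^TSz=\min\{\xi^TG\xi:C\xi=z\}$. The minimum is attained at some $\xi(z)$ that is linear in $z$. Let $W$ be spanned by the eigenvectors of $S$ with eigenvalues below $1+\gamma$. Then $z^TSz\ge(1+\gamma)\operatorname{dist}(z,W)^2$, and taking $z=C(x-\bar x)$ proves (5).

It remains to compute $\dim W$. We have $H(\lambda)-\gamma C^TC=G-(1+\gamma)C^TC$. This matrix is negative definite on $\xi(W)$, so $k\ge\dim W$. Conversely, if it is negative definite on a subspace $E$, then $C$ is injective on $E$ and $S-(1+\gamma)I$ is negative definite on $CE$. Hence $k\le\dim W$. □

Inequality (5) suggests placing the children of a node on $C\bar x+W$.

**Algorithm 2.1** [*Branch*$(t,\rho)$]

**Input:** A center $t\in\mathcal B$ and a radius $\rho>0$.

**Step 1** Solve $P(t)$ and compute $\mathcal A=C\bar x+W$. Let $k=\dim W$, and let $\hat t$ be the projection of $t$ onto $\mathcal A$.

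**Step 2** Set $\eta=\rho\sqrt{\gamma/8}$. From a cubic grid in $\mathcal A$ through $\hat t$ with mesh $2\eta/\sqrt k$, keep the points in $B(\hat t,\rho+\eta)$. If $k=0$, keep $\hat t$ only.

**Step 3** Output the projections of the kept points onto $\mathcal B$.

For the analysis, define

$$
\mathcal T(\delta)=\{Cx:x\in\mathcal F,\ f(x)\le f^*+\delta\},\qquad\theta=\sqrt{1-\gamma/4},\qquad\beta=(10/\sqrt\gamma)^s.
$$

**Lemma 2.2** *Branch$(t,\rho)$ outputs at most $\beta$ points. If $\delta\le\gamma\rho^2/4$, then every $z\in\mathcal T(\delta)\cap B(t,\rho)$ is within $\theta\rho$ of one of them.*

*Proof* The count is clear for $k=0$. For $k\ge1$, the grid cubes centered at the kept points have half-diagonal $\eta$, so they lie in a $k$-dimensional ball of radius $\rho+2\eta$. The unit ball has volume at most $(2\pi e/k)^{k/2}$. The number of points is therefore at most

$$
\big(\sqrt{2\pi e}\,(1+\sqrt{2/\gamma})\big)^k\le(10/\sqrt\gamma)^k\le\beta.
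$$

By (5),

$$
\operatorname{dist}(z,\mathcal A)^2\le\frac{1+\gamma/4}{1+\gamma}\rho^2\le(1-3\gamma/8)\rho^2.
$$

The projection of $z$ onto $\mathcal A$ is within $\rho$ of $\hat t$, hence within $\eta$ of a kept point. The squared distance from $z$ to that point is at most $(1-3\gamma/8)\rho^2+\eta^2=\theta^2\rho^2$. Step 3 cannot increase this distance, since $z\in\mathcal B$. □

Let $p$ be the least integer with $\theta^p\le\gamma/1000$. Since $\ln(1/\theta)\ge\gamma/8$, we have

$$
p\le\lceil 8\gamma^{-1}\ln(1000/\gamma)\rceil. \tag{6}
$$

The procedure *Refine*$(t,R)$ starts from $\{t\}$ and performs rounds $i=0,\dots,p-1$. Round $i$ replaces every current point $t'$ by the output of Branch$(t',\theta^iR)$.

**Corollary 2.1** *Let $t\in\mathcal B$.*

(i) *Refine$(t,R)$ solves at most $p\beta^p$ subproblems and returns at most $\beta^p$ points. Every point of $\mathcal T(0)\cap B(t,R)$ is within $\gamma R/1000$ of one of them.*

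(ii) *Let $\delta>0$, $\ell\ge64\sqrt\delta/\gamma$ and $\zeta=\sqrt\gamma/16$. A subset of $\mathcal T(\delta)\cap B(t,\ell)$ with pairwise distances greater than $\zeta\ell$ has at most $\beta^p$ points.*

*Proof* Statement (i) is Lemma 2.2 applied $p$ times. For (ii), let $p'\le p$ be the least integer with $\theta^{p'}\le\zeta/2$. Each of the first $p'$ rounds of Refine$(t,\ell)$ uses a radius $\rho>\zeta\ell/2$, for which $\gamma\rho^2/4>(\gamma\ell/64)^2\ge\delta$. By Lemma 2.2, the set $\mathcal T(\delta)\cap B(t,\ell)$ is covered by $\beta^{p'}$ balls of radius $\zeta\ell/2$. Each ball contains at most one point of the subset. □

Repeating Branch alone would give a bound polynomial in $1/\epsilon$, but with an exponent of order $s\gamma^{-1}\ln(2/\gamma)$. To reach $s/2$ we must delete and merge nodes, and then count those that remain.

## 3 The global algorithm

In this section we first prove a geometric estimate. We then state the algorithm and use the estimate to bound its complexity.

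### 3.1 A dimension-free packing estimate

The sets we need to count have two properties. Seen from any of its points, the set lies in a cone around a $k$-dimensional subspace that depends on the point. At each single scale, the set has bounded local packing numbers.

**Theorem 3.1** *Let $k,M\ge1$ be integers, $0<\alpha\le1$, $\zeta=\alpha/8$ and $0<\sigma\le D$. Let $T$ be a finite subset of a ball of radius $D$ in $\mathbb R^r$, with pairwise distances at least $\sigma$. Assume the following for every $y\in T$.*

(a) *There is $U_y\in\mathbb R^{k\times r}$ with $\|U_y\|\le1$ and $\|U_y(y'-y)\|\ge\alpha\|y'-y\|$ for all $y'\in T$.*

(b) *For every $\ell\ge\sigma$, a subset of $T\cap B(y,\ell)$ with pairwise distances greater than $\zeta\ell$ has at most $M$ points.*

*Then, with $\Gamma=M(85/\alpha^2)^k$,*

$$
|T|\le\Gamma^{23k/\alpha^2}\Big(\frac D{\zeta\sigma}\Big)^k.
$$

*Proof* We keep a guess $V$ for the matrices $U_y$. Where $V$ preserves distances, we count by volume in $\mathbb R^k$. Where it does not, we improve the guess, which can happen only boundedly often.

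Put $\omega=3\alpha^2/64$. We prove the following by induction on $h=0,1,2,\dots$

*Claim.* Suppose that $Y\subseteq T$ lies in a ball of radius $L\ge\zeta\sigma$, and that a matrix $V$ with $\|V\|\le1$ satisfies $\|U_y-V\|_F^2<h\omega$ for all $y\in Y$. Then $|Y|\le\Gamma^h(L/(\zeta\sigma))^k$.

Since $\|U_y\|_F^2\le k$, the theorem follows on taking $Y=T$, $L=D$, $V=0$ and $h=\lfloor k/\omega\rfloor+1\le23k/\alpha^2$.

For $h=0$ the set $Y$ is empty. Let $h\ge1$. We may assume $|Y|\ge2$, so that $\sigma\le2L$. Call a pair $y,y'\in Y$ *bad* if

$$
\|V(y-y')\|<\tfrac\alpha2\|y-y'\|.
$$

Let $\ell(y)$ be the largest distance from $y$ to a bad partner in $Y$, and put $\ell(y)=\sigma$ if there is none. Then $\sigma\le\ell(y)\le2L$.

We partition $Y$ greedily, without recomputing the function $\ell$. At step $i$, choose a remaining point $y_i$ with the largest value $\ell_i=\ell(y_i)$, and remove the set $Y_i$ of remaining points in $B(y_i,\zeta\ell_i)$. This gives

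$$
\ell_i\ge\ell_j\quad\text{and}\quad\|y_i-y_j\|>\zeta\ell_i\qquad(i<j). \tag{7}
$$

We first show that

$$
\sum_i(\zeta\ell_i)^k\le M(5L/\alpha)^k. \tag{8}
$$

Fix $j$. By (7), the points $y_i\in B(y_j,\ell_j)$ with $i\le j$ are pairwise more than $\zeta\ell_j$ apart. By (b) there are at most $M$ of them, including $y_j$. We can therefore color the indices, in increasing order and with $M$ colors, so that $\|y_i-y_j\|>\ell_j$ whenever $i<j$ have the same color. Such a pair is not bad, by the definition of $\ell_j$. Hence, by (7),

$$
\|Vy_i-Vy_j\|>\tfrac\alpha2\zeta\ell_i\ge\tfrac{\alpha\zeta}4(\ell_i+\ell_j).
$$

The balls $B(Vy_i,\alpha\zeta\ell_i/4)\subseteq\mathbb R^k$ of one color are thus disjoint. Their radii are at most $L/16$, so they lie in a ball of radius $17L/16$. Comparing volumes and summing over the colors proves (8).

Next we show that

$$
|Y_i|\le(17/\alpha)^k\,\Gamma^{h-1}(\ell_i/\sigma)^k. \tag{9}
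$$

If $y_i$ has no bad partner, then $\zeta\ell_i<\sigma$ and $Y_i=\{y_i\}$, so (9) holds. Otherwise, let $y'$ be a bad partner at distance $\ell_i$, and put $u=(y'-y_i)/\ell_i$. For every $y\in Y_i$, assumption (a) gives

$$
\ell_i\|U_yu\|\ge\|U_y(y'-y)\|-\|y-y_i\|\ge\alpha(1-\zeta)\ell_i-\zeta\ell_i\ge\tfrac34\alpha\ell_i.
$$

As $\|Vu\|<\alpha/2$, we obtain $\|(U_y-V)u\|>\alpha/4$.

The unit ball of $\mathbb R^k$ has an $\alpha/8$-net with at most $(1+16/\alpha)^k\le(17/\alpha)^k$ points. Split $Y_i$ into parts by assigning to each $y$ a net point $w$ with $\|U_yu-w\|\le\alpha/8$. For the part belonging to $w$, put $V'=V+(w-Vu)u^T$. Every $y$ in this part satisfies

$$
\begin{aligned}
\|U_y-V'\|_F^2&=\|U_y-V\|_F^2-\|(U_y-V)u\|^2+\|U_yu-w\|^2\\
&<h\omega-\frac{\alpha^2}{16}+\frac{\alpha^2}{64}=(h-1)\omega.
\end{aligned}
$$

Replace $V'$ by its Frobenius projection onto the convex set of matrices of spectral norm at most one. This set contains every $U_y$, so the inequality is preserved. The part lies in a ball of radius $\zeta\ell_i\ge\zeta\sigma$, and by induction it has at most $\Gamma^{h-1}(\ell_i/\sigma)^k$ points. This proves (9).

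Summing (9) over $i$ and using (8) proves the claim. □

### 3.2 The LIBB algorithm

We now combine Refine with node deletion and merging. We call the result Lagrangian index branch-and-bound (LIBB). It does not need to know $s$.

**Algorithm 3.1** (*The LIBB algorithm*)

**Input:** Problem (1), the ball $\mathcal B$, a margin $\gamma\in(0,1]$ and a tolerance $\epsilon>0$.

**Output:** An $\epsilon$-optimal solution $\hat x$ and a lower bound on $f^*$.

**Step 0 (Initialization)** Set $j=0$, $R_0=D$ and $\Omega_0=\{t^0\}$.

**Step 1 (Branching)** Run Refine$(t,R_j)$ for every $t\in\Omega_j$, and collect the returned points in $\Lambda_j$. Set $\rho_j=\gamma R_j/1000$.

**Step 2 (Bounding)** Solve $P(t)$ for every $t\in\Lambda_j$, obtaining a solution $x(t)$. Let $\hat x$ be the best feasible point found so far, and set $v_j=\min_{t\in\Lambda_j}\mu(t)-\rho_j^2$.

**Step 3 (Termination)** If $f(\hat x)-v_j\le\epsilon$, output $\hat x$ and $v_j$ and stop.

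**Step 4 (Node deletion)** Remove from $\Lambda_j$ every $t$ with $\mu(t)-\rho_j^2>f(\hat x)$.

**Step 5 (Merging)** Let $\Omega_{j+1}$ be an inclusion-maximal subset of $\Lambda_j$ with pairwise distances greater than $R_j/4$. Set $R_{j+1}=R_j/2$, increase $j$ by one, and go to Step 1.

**Lemma 3.1** *At every iteration, $v_j\le f^*\le f(\hat x)\le v_j+\rho_j^2$.*

*Proof* The last inequality follows from $f(x(t))\le\mu(t)$, and the middle one from feasibility. For the first, let $x^*$ be optimal. We show by induction that $Cx^*$ is within $R_j$ of $\Omega_j$, which is true for $j=0$.

If it is true for $j$, then Corollary 2.1(i) gives $t\in\Lambda_j$ with $\|Cx^*-t\|\le\rho_j$. Thus $\mu(t)\le f^*+\rho_j^2$. It follows that $v_j\le f^*$ and that $t$ survives Step 4. By maximality in Step 5, $Cx^*$ is within $R_j/4+\rho_j\le R_{j+1}$ of $\Omega_{j+1}$. □

**Lemma 3.2** *If iteration $j$ reaches Step 5 and $k=s(2\rho_j^2)$, then*

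$$
|\Omega_{j+1}|\le K_1\,2^{jk},\qquad K_1=\big(\beta^p(340/\gamma)^s\big)^{92s/\gamma}(128/\sqrt\gamma)^s.
$$

*Proof* Put $\delta=2\rho_j^2$ and $\sigma=R_j/8$, so that $\sqrt\delta\le\gamma\sigma/64$. By Step 4 and Lemma 3.1, every $t\in\Omega_{j+1}$ has $\mu(t)\le f^*+\delta$. Therefore $y=Cx(t)$ lies in $\mathcal T(\delta)$ and satisfies $\|y-t\|\le\sqrt\delta$. Let $T$ be the set of these points $y$. Points coming from different nodes are more than $R_j/4-2\sqrt\delta>\sigma$ apart, so $|T|=|\Omega_{j+1}|$.

Fix $y=Cx(t)\in T$, and let $W$ be the subspace given by Lemma 2.1 at $t$. Its dimension is at most $k$. For $y'\in T\setminus\{y\}$ and $z=y'-y$, we have $\sqrt\delta\le\gamma\|z\|/64$, and (5) yields

$$
(1+\gamma)\operatorname{dist}(z,W)^2\le(\|z\|+\sqrt\delta)^2+\delta\le(1+\gamma/2)\|z\|^2.
$$

Hence the projection of $z$ onto $W$ has squared length at least $\gamma\|z\|^2/4$.

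If $k=0$ this is impossible, so $|T|\le1$. Let $k\ge1$. Assumption (a) of Theorem 3.1 holds with $\alpha=\sqrt\gamma/2$: take for the rows of $U_y$ an orthonormal basis of $W$, padded with zero rows. Assumption (b) holds with $M=\lfloor\beta^p\rfloor$ by Corollary 2.1(ii). Since $D/(\zeta\sigma)=128\cdot2^j/\sqrt\gamma$ and $k\le s$, Theorem 3.1 gives the result. □

We can now prove the main theorem. Its second bound shows that, as $\epsilon\to0$, only the multipliers of nearly optimal subproblems affect the exponent.

**Theorem 3.2** *For every $\gamma\in(0,1]$, the LIBB algorithm returns $\hat x\in\mathcal F$ and a number $v$ with $v\le f^*\le f(\hat x)\le v+\epsilon$. It solves at most $KN_s(\epsilon)$ subproblems (3), with $K$ as in (4). For every $\Delta>0$, the number of subproblems is also at most*

$$
K\big(N_s(\Delta)+N_{s(\Delta)}(\epsilon)\big).
$$

*Proof* By Lemma 3.1 the output is correct, and Step 5 is reached only if $\rho_j^2>\epsilon$. This forces $2^j<D/\sqrt\epsilon$. Iteration $j$ solves at most $(p+1)\beta^p|\Omega_j|$ subproblems. For every integer $k\ge0$ and every $\delta>0$,

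$$
\sum_{j\ge0:\ 2^j<D/\sqrt\delta}2^{jk}\le2N_k(\delta).
$$

Lemma 3.2 therefore bounds the total by $(p+1)\beta^p(1+2K_1)N_s(\epsilon)$. By (6), $\ln\beta^p=\mathcal O(s\gamma^{-1}\ln^2(2/\gamma))$, so the coefficient is at most $K$ for a suitable $c_0$.

For the second bound, split the iterations into two groups. Those with $2\rho_j^2>\Delta$ have $2^j<D/\sqrt\Delta$ and $k\le s$ in Lemma 3.2. The others have $k\le s(\Delta)$. Summing over each group as above completes the proof. □

The constant $K$ grows like $2^{\mathcal O(s^2)}$ for fixed $\gamma$. The next result shows that the algorithm never loses that much against (2).

**Proposition 3.1** *Let $t_l<t_u$, let $\gamma=1$, and let $\mathcal B$ be the ball circumscribed about $[t_l,t_u]$. Then the number of subproblems solved by LIBB is at most $2^{\mathcal O(s+1)}$ times the bound (2).*

*Proof* Write $w=t_u-t_l$. The set $T$ in the proof of Lemma 3.2 lies in $[t_l,t_u]$ and has pairwise distances greater than $R_j/8$. Hence

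$$
|\Omega_{j+1}|\le\prod_i\lceil8\sqrt r\,w_i/R_j\rceil.
$$

Since $R_j>1000\sqrt\epsilon$, each factor is at most the corresponding factor of (2). For a largest $w_i$ we have $\sqrt r\,w_i\ge2D$, so its factor is at most $9\sqrt r\,w_i/R_j$. The sum of this quantity over $j$ is at most $\sqrt r\,w_i/(2\sqrt\epsilon)$. Thus $\sum_j|\Omega_{j+1}|$ is at most (2). Finally, $(p+1)\beta^p=2^{\mathcal O(s+1)}$ for $\gamma=1$. □

## 4 Quadratic programs with many non-convex constraints

In this section we give classes in which $s$ can be bounded directly from the data. We then examine how sharp the resulting exponent is.

### 4.1 Complexity of LIBB

Let $\mathcal Z$ be a nonempty compact convex set of points $(y,u)$, where $y\in\mathbb R^r$ ranges within a known ball of radius $D$. For $i=0,\dots,m$, let

$$
f_i(y,u)=y^TP_iy+l_i(y,u),
$$

with $l_i$ affine and $P_i\succeq-I$ symmetric. The last condition only fixes the scale of $y$. The variables $u$ do not enter $D$, and further convex terms can be moved into $\mathcal Z$ through them. We consider the problems

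$$
\min_{(y,u)\in\mathcal Z}\ \phi(y,u)=\max_{0\le i\le m}f_i(y,u) \tag{10}
$$

and

$$
v^*=\min\{f_0(y,u):\ f_i(y,u)\le0\ (i=1,\dots,m),\ (y,u)\in\mathcal Z\}. \tag{11}
$$

Choose $\bar\tau>\max_{\mathcal Z}(\phi+\|y\|^2)$. Then (10) is equivalent to

$$
\min\ \tau-\|y\|^2\quad\text{s.t. } f_i(y,u)+\|y\|^2\le\tau\ \ (i=0,\dots,m),\quad(y,u)\in\mathcal Z,\quad\tau\le\bar\tau. \tag{12}
$$

This is an instance of (1) with $r$ negative eigenvalues, $\mathcal X=\mathcal Z\times(-\infty,\bar\tau]$ and $C(y,u,\tau)=y$.

**Theorem 4.1** *Suppose that every convex combination of $P_0,\dots,P_m$ has at most $s$ eigenvalues below $\gamma\in(0,1]$.*

(i) *LIBB finds an $\epsilon$-optimal solution of (10) with at most $KN_s(\epsilon)$ convex subproblems.*

(ii) *Let an interval $[v_-,v_+]\supseteq f_0(\mathcal Z)$ be given. With $\mathcal O\big(KN_s(\epsilon/2)\log(2+(v_+-v_-)/\epsilon)\big)$ convex subproblems, one can either prove that (11) is infeasible or find a point of $\mathcal Z$ with $f_0\le v^*+\epsilon$ and $f_i\le\epsilon$ for $i\ge1$.*

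*Proof* Every solution of a subproblem $P(t)$ of (12) has $\tau<\bar\tau$. Stationarity in $\tau$ then gives $\sum_i\lambda_i=1$. So $H(\lambda)-\gamma C^TC$ equals $\sum_i\lambda_iP_i-\gamma I$ on the $y$-block and vanishes elsewhere. The Lagrangian index is at most $s$, and (i) follows from Theorem 3.2.

For (ii), test a level $v$ by applying (i) to $f_0-v,f_1,\dots,f_m$ with tolerance $\epsilon/2$. Accept $v$ if the computed point has value at most $\epsilon/2$. If $v$ is rejected, the true minimum is positive, so $v^*>v$. In particular, rejection of $v_+$ proves infeasibility. Otherwise bisect $[v_-,v_+]$, keeping an accepted upper end and a lower end that is at most $v^*$. Once the ends differ by at most $\epsilon/2$, the point computed for the upper end has the required properties. □

The hypothesis of Theorem 4.1 follows from a condition that can be checked one matrix at a time.

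**Definition 4.1** For an integer $\kappa\ge1$ and $a>0$, the class $\mathcal P(\kappa,a)$ consists of the instances in which each $P_i\succeq-I$ has at most $\kappa$ eigenvalues below $a$.

**Corollary 4.1** *On $\mathcal P(\kappa,a)$, Theorem 4.1 holds for all $r$ and $m$ with*

$$
s=\Big\lfloor\kappa+\frac\kappa a\Big\rfloor,\qquad\gamma=\min\Big\{1,\ a-\frac{(1+a)\kappa}{s+1}\Big\}.
$$

*Proof* We have $\gamma>0$ because $s+1>\kappa(1+a)/a$. Each $P_i$ satisfies $P_i\succeq aI-(1+a)\Pi_i$ for an orthogonal projection $\Pi_i$ of rank at most $\kappa$. A convex combination of the $\Pi_i$ is positive semidefinite with trace at most $\kappa$, so at most $s$ of its eigenvalues exceed $\kappa/(s+1)$. The same combination of the $P_i$ therefore has at most $s$ eigenvalues below $\gamma$. □

The following example shows that a better fixed D.C. decomposition cannot give this result.

**Example 4.1** Let the $P_i$ be the $r$ matrices $2I-3e_je_j^T$, $j=1,\dots,r$, and let $\mathcal Z$ and the $l_i$ be arbitrary. The instance lies in $\mathcal P(1,2)$, so $s=1$ and $\gamma=1/2$. LIBB solves (12) with $\mathcal O(1+D/\sqrt\epsilon)$ subproblems, where the constant is absolute. The bound (2) is of order $\epsilon^{-r/2}$.

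Now suppose that one matrix $F$ makes every $P_i+F$ positive semidefinite, and let $\Pi$ be the orthogonal projection onto $\ker F$. Every unit vector $y\in\ker F$ has $y_j^2\le2/3$, so $\Pi_{jj}\le2/3$ for all $j$. Taking the trace gives $\operatorname{rank}F\ge r/3$. Thus any common convexification needs at least $r/3$ branching directions.

### 4.2 Lower bounds

We use the following oracle model for (10). The algorithm knows the functions $f_i$ but reaches $\mathcal Z$ only through queries. A query is a closed convex function, possibly with infinite values. The answer is a minimizer over $\mathcal Z$, or the report that the function is infinite on $\mathcal Z$. For the queries $\phi+\|y-t\|^2$ made by LIBB, the answer also contains multipliers. The next lemma is a standard resisting-oracle argument in the manner of [11].

**Lemma 4.1** *Let $z_1,\dots,z_J$, $J\ge2$, be affinely independent points with $\phi(z_j)=0$. Suppose that $\phi(\sum_jw_jz_j)>\epsilon$ for all convex weights $w$ with $\max_jw_j\le1/2$. Then a deterministic algorithm that finds an $\epsilon$-optimal solution for every polytope $\mathcal Z\subseteq\operatorname{conv}\{z_j\}$ needs $J-1$ queries in the worst case.*

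*Proof* Within the simplex $\operatorname{conv}\{z_j\}$, let $\mathcal Z_0=\{w_i\le1/2\ \forall i\}$ and $\mathcal Z_j=\{w_i\le1/2\ \forall i\ne j\}$. The caps $\mathcal Z_j\setminus\mathcal Z_0=\{w_j>1/2\}$ are disjoint and relatively open, and they cover the complement of $\mathcal Z_0$.

Answer every query as if $\mathcal Z=\mathcal Z_0$. An answer can fail for $\mathcal Z_j$ only if cap $j$ meets a strict sublevel set of the queried function, or of the Lagrangian if multipliers are returned. This sublevel set is convex and misses $\mathcal Z_0$. By connectedness it meets at most one cap.

After $J-2$ queries, two of the sets $\mathcal Z_j$ are thus consistent with all answers. An $\epsilon$-optimal solution for $\mathcal Z_j$ lies in cap $j$, so no output is correct for both. □

**Theorem 4.2** *Fix $\kappa$ and $a$, and let $s'=\lceil\kappa+\kappa/a\rceil-1$. In the oracle model, every deterministic algorithm for (10) on $\mathcal P(\kappa,a)$ needs $\Omega((D/\sqrt\epsilon)^{s'})$ queries as $\epsilon\to0$. Hence the exponent in Corollary 4.1 is optimal whenever $\kappa/a$ is not an integer.*

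*Proof* Take $r=s'\ge\kappa$. Let $P_i=aI-(1+a)\Pi_i$, where the $\Pi_i$ are the $s'$ cyclic shifts of the projection onto the first $\kappa$ coordinates. The average of the $P_i$ is $-\nu I$, with $\nu=(1+a)\kappa/s'-a>0$.

Let $c_1,\dots,c_J$ be a maximal subset of $B(0,D)$ with pairwise distances greater than $2\sqrt{\epsilon/\nu}$. By volume, $J\ge(D\sqrt\nu/(2\sqrt\epsilon))^{s'}$. Take $u\in\mathbb R^J$, $z_j=(c_j,e_j)$ and $l_i=-\sum_ju_j\,c_j^TP_ic_j$. Then $\phi(z_j)=0$. If $\max_jw_j\le1/2$, averaging the $f_i$ gives

$$
\phi\Big(\sum_jw_jz_j\Big)\ge\frac\nu2\sum_{j,j'}w_jw_{j'}\|c_j-c_{j'}\|^2>2\epsilon\Big(1-\sum_jw_j^2\Big)\ge\epsilon.
$$

Lemma 4.1 now applies. □

Using these functions as constraints gives the same lower bound for (11), because every point with violation at most $\epsilon$ lies in a cap. Our last result shows that Theorem 4.1 fails for $\gamma=0$, whatever constant depending on $s$ replaces $K$.

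**Theorem 4.3** *Consider the instances of (10) with $D=\sqrt2$ in which every convex combination of the $P_i$ has at most one negative eigenvalue. In the oracle model, every deterministic algorithm for this class needs $\Omega\big(1/(\epsilon\log(1/\epsilon))\big)$ queries as $\epsilon\to0$.*

*Proof* Let $y=(y_0,\dots,y_J)$ and $z_j=(j/J,e_j)$, and take the $2J$ functions $\pm y_j(y_0-j/J)$, $j=1,\dots,J$. Their matrices satisfy $P_i\succeq-I$. The quadratic part of any convex combination is a product of two linear forms, so it has at most one negative eigenvalue. Also $\phi(z_j)=0$ and $\|z_j\|\le\sqrt2$.

Consider $y=\sum_jw_jz_j$ with $\max_jw_j\le1/2$, and let $j_0$ be an integer nearest to $Jy_0$. For $j\ne j_0$ we have $|Jy_0-j|\ge|j-j_0|/2$, and so $w_j\le2J\phi(y)/|j-j_0|$. Summing gives

$$
\tfrac12\le\sum_{j\ne j_0}w_j\le4J(1+\ln J)\,\phi(y).
$$

Lemma 4.1 applies whenever $8J(1+\ln J)<1/\epsilon$, and the largest such $J$ gives the result. □

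## 5 Conclusions

We have shown that the number of convex subproblems needed for problem (1) is governed by the Lagrangian index with a positive margin. This index never exceeds the number of negative eigenvalues of the objective, and it can stay bounded while that number grows. The same algorithm handles any number of non-convex constraints from $\mathcal P(\kappa,a)$, up to a violation of $\epsilon$.

The results are theoretical. The constant $K$ is very large, and we report no numerical experiments. It remains open whether $K$ can be made singly exponential in $s$, and whether a dimension-free bound polynomial in $1/\epsilon$ holds for $\gamma=0$ and fixed $s$. When $\kappa/a$ is an integer, our upper and lower exponents for $\mathcal P(\kappa,a)$ differ by $1/2$.
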